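\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Mer}{Mer}

\title{Competitive Online Algorithms for Chasing Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex body chasing is a central problem of competitive online optimization, and its theory concerns a single minimizing player. Roy, Chen, Balasubramanian and Mohapatra asked for a saddle-point version. We study the version in which two players pay for their movement and are coupled by an arbitrary sequence of convex-concave payoffs in total dimension $d$. We give a randomized online algorithm whose expected movement, and whose expected deviation from the value of the offline game, are at most $O(d^6\log 2d)$ times the movement of the offline equilibrium. For strongly convex-concave payoffs, the same algorithm tracks the equilibrium path. The bounds do not depend on the horizon, the diameters, the strength of the coupling, or any Lipschitz or smoothness constant. A deterministic variant has a finite ratio in every dimension. In contrast, no finite ratio is possible for the duality gap, even when both players move on a line.
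\end{abstract}

\section{Introduction}
In competitive online optimization, a decision-maker is shown a convex body $X_t\subset\R^d$, and possibly a convex cost $f_t\ge0$, in each round. It then moves to a point $x_t\in X_t$ and pays $f_t(x_t)$ plus the distance moved. Friedman and Linial \cite{FL93} conjectured that convex bodies can be chased at a cost within a factor, depending only on $d$, of the best path in hindsight. This was proved in \cite{BLLS19} with an exponential factor. The factor was reduced to $O(d)$, for bodies and for functions, in \cite{Sel20,AGGT21}.

Roy, Chen, Balasubramanian and Mohapatra \cite{RCBM19} ended their study of nonstationary saddle-point problems by asking for a precise saddle-point version of convex body chasing, and for algorithms that solve it. This paper provides both. Two players start at $z_0=(x_0,y_0)\in\R^{d_X}\times\R^{d_Y}$, where $d=d_X+d_Y$. In round $t$ a \emph{request} is revealed, consisting of a convex set $Z_t=X_t\times Y_t$ and a convex-concave function $f_t$. As in \cite{RCBM19}, one algorithm chooses the pair $z_t=(x_t,y_t)\in Z_t$. Each player pays for its own movement, so the first $T$ rounds form a zero-sum game on paths:
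\begin{equation}\label{eq:game}
\cL_T(x,y)=\sum_{t=1}^T f_t(x_t,y_t)+M(x)-M(y),\qquad M(x)=\sum_{t=1}^T|x_t-x_{t-1}|.
\end{equation}
We write $\Val_T=\min_x\max_y\cL_T(x,y)$ and $M(z)=M(x)+M(y)$. A saddle point $z^*$ of $\cL_T$ is called an \emph{offline equilibrium}. Each point of this path may depend on the whole future.

What should it mean to compete with $z^*$? The payoffs have no sign, so a ratio to $\Val_T$ is meaningless. We use the movement $M(z^*)$ as the unit instead. The algorithm should move at most $C\cdot M(z^*)$, and its payoff should be within $C\cdot M(z^*)$ of $\Val_T$. For $d_Y=0$ and $f_t=0$ this is convex body chasing. For $d_Y=0$ and $f_t\ge0$ it implies a ratio of $C+1$ for convex function chasing. Our main result is that a polynomial $C=C(d)$ is achievable for all convex-concave games.

A tempting shortcut is to apply convex function chasing to the one-round duality gaps $\mathrm{gap}_t$. That approach competes with $\min_u\{M(u)+\sum_t\mathrm{gap}_t(u_t)\}$. This benchmark is at least $M(z^*)$, because $\cL_T(x^*,u^y)\le\cL_T(u^x,y^*)$ for every path $u=(u^x,u^y)$, and it can be far larger. For example, let $f_t=(-1)^t(xy+2x+2y)/4$ on $[-1,1]^2$ with $z_0=0$. The one-round saddle point jumps between opposite corners, so the benchmark is linear in $T$. Yet staying at the origin is an offline equilibrium, so $M(z^*)=0$.

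\subsection{Motivating Examples}
\textbf{Dispatch with Storage:} Let $x_t$ be a production plan with convex cost $c_t(x_t)$ and affine imbalance $a_t(x_t)$. Put $f_t(x,y)=c_t(x)+\ip{y,a_t(x)}$ and $y_0=0$. The supremum of $\sum_t\ip{y_t,a_t(x_t)}-M(y)$ over all price paths is $0$ if every tail sum $\sum_{t\ge s}a_t(x_t)$ has norm at most one, and is infinite otherwise. Thus \eqref{eq:game} is the Lagrangian of dispatch with ramping costs and a unit buffer, and $Y_t$ acts as a price cap. An algorithm for our problem produces plans and prices online whose Lagrangian cost matches the offline value.

\medskip\noindent\textbf{Nonstationary Games:} If movement is free, the value of the game on paths is the sum of the one-round values, which is the dynamic benchmark of \cite{RCBM19}. If only constant paths are allowed, it is their static benchmark. The game \eqref{eq:game} interpolates by allowing change at a price.

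\subsection{Related Work}
\textbf{Chasing Convex Bodies:} The ratio $2^{O(d)}$ of \cite{BLLS19} comes from an induction on the dimension. The linear ratios of \cite{Sel20,AGGT21} come from Steiner points of a convex work function. The work function of a game is convex-concave, and Jensen's inequality no longer controls the payoff at an average of good points. We therefore return to induction. From \cite{BLLS19} we take phases with a center and a radius, the form of the potential, and the use of time-varying convex combinations to move a path into a subspace. Losing only a factor $1+o(1)$ per level of a recursion, by combining subroutines with exponential weights, is an idea from metrical task systems \cite{BBBT97,BB00}. The adversarial chasing problem of \cite{GPST22} is different from ours: there, the second player selects the requests from a known finite family.

\medskip\noindent\textbf{Online Saddle-Point Optimization:} The absolute difference between the cumulative payoff and an offline value is the criterion of \cite{RWX18,CAWX19}. It is also used in \cite{RCBM19}, along with squared distances to the one-round saddle points. Further regret and tracking bounds appear in \cite{DMSV23,ZZLZ22,ML23,HSG24,VB26}. The benchmarks in these works do not charge for movement. We know of no earlier competitive bound for the coupled game \eqref{eq:game}.

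\subsection{Our Contributions}
\begin{enumerate}
\item We formulate saddle-point chasing (Definition~\ref{def:comp}).
\item We give a randomized algorithm with competitive ratio $O(d^6\log2d)$ for arbitrary convex-concave requests, and a deterministic algorithm with a finite ratio (Theorem~\ref{th:main}). Thus the Friedman--Linial phenomenon extends to zero-sum games.
\item We show that no finite ratio exists if the deviation from the value is replaced by the duality gap, or by the merit function used in \cite{GJL17,RCBM19} (Theorem~\ref{th:lower}).
\end{enumerate}

\subsection{Preliminaries}
\textbf{Notations:} The norm $|\cdot|$ is Euclidean, and $u^x,u^y$ are the two components of a point $u$. A \emph{window} $[a,b]$ is an interval of rounds. A \emph{path} on it is a sequence of points $u_s\in Z_s$. For any sequence on $[a,b]$ we put $\len(e)=\sum_{s=a+1}^b|e_s-e_{s-1}|$. The notation $O(\cdot)$ hides absolute constants only. We write $\dot P_s=P_{s+1}-P_s$. If $|P_s|\le\lambda$ for all $s$, summation by parts gives
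\begin{equation}\label{eq:abel}
\Big|\sum_{s=a}^b\ip{\dot P_s,e_s}\Big|\le2\lambda\big(|e_a|+\len(e)\big).
\end{equation}
The same bound holds for $|\sum_s e_s\dot P_s|$ when the $e_s$ are scalars. For $z=(x,y)$ we put
\[
G_s(z,u)=f_s(x,u^y)-f_s(u^x,y).
\]
This function is convex in $z$, concave in $u$, and antisymmetric.

\begin{assumption}[Requests]\label{as:req}
The sets $X_t,Y_t$ are nonempty, compact and convex. The function $f_t$ is continuous on $Z_t$, $\mu_t$-strongly convex in $x$, and $\mu_t$-strongly concave in $y$. The number $\mu_t\ge0$ is part of the request and may be zero.
\end{assumption}

We use two standard facts. A continuous convex-concave function on a product of compact convex sets has a saddle point \cite{Sio58}. Also, $\partial(\phi+\psi)=\partial\phi+\partial\psi$ for proper convex functions when $\psi$ is finite everywhere \cite[Theorem 23.8]{Roc70}.

\section{Algorithms for Saddle-Point Chasing}
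The algorithm calls itself on hyperplanes. Throughout this section, the requests therefore lie in a product $E=E_X\times E_Y$ of affine subspaces, and movement is measured from a starting point $o\in E$. At the top level, $E=\R^d$ and $o=z_0$.

\subsection{Balanced Paths}
The recursion needs a class of comparators that contains the equilibria and survives being pushed into a hyperplane.

\begin{definition}\label{def:bal}
A path $u$ on $[a,b]$ is \emph{$\lambda$-balanced}, with \emph{multipliers} $P_a,\dots,P_{b+1}\in\R^d$ and \emph{defects} $\sigma_a,\dots,\sigma_b\ge0$, if $|P_s|\le\lambda$ for all $s$ and
\begin{equation}\label{eq:bal}
G_s(z,u_s)\ge\ip{\dot P_s,z-u_s}-\sigma_s\qquad\text{for all }s\in[a,b],\ z\in Z_s.
\end{equation}
We regard $P^u=(p^u,q^u)$ and $\sigma^u$ as part of the path, and put $\sigma(u)=\sum_s\sigma^u_s$.
\end{definition}

Informally, the gradients along $u$ have bounded partial sums. Balanced paths remain balanced on subwindows. The next lemma shows that nearby balanced paths have nearly the same payoff and, like saddle points, can exchange components.

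\begin{lemma}\label{lm:compare}
Let $u,v$ be $8$-balanced on $[a,b]$, and let $\Delta=|u_a-v_a|+\len(u)+\len(v)+\sigma(u)+\sigma(v)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $|\sum_s f_s(u_s)-\sum_sf_s(v_s)|=O(\Delta)$.
\item The path $(v^x,u^y)$ satisfies \eqref{eq:bal} with multipliers $(p^u,q^v)$ and total defect $O(\Delta)$.
\item $\sum_s\mu_s|u_s-v_s|^2=O(\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Apply \eqref{eq:bal} to $u$ at $(x,u^y_s)$ and to $v$ at $(v^x_s,y)$. Adding the results gives
\[
f_s(x,u_s^y)-f_s(v_s^x,y)\ge\ip{\dot p^u_s,x-v_s^x}+\ip{\dot q^v_s,y-u_s^y}-\sigma'_s,
\]
where
\[
\sigma'_s=f_s(v_s)-f_s(u_s)-\ip{\dot p^u_s,v_s^x-u_s^x}-\ip{\dot q^v_s,u_s^y-v_s^y}+\sigma^u_s+\sigma^v_s.
\]
The choice $(x,y)=(v_s^x,u_s^y)$ shows that $\sigma'_s\ge0$. By \eqref{eq:abel},
\[
0\le\sum_s\sigma'_s\le\sum_s\big(f_s(v_s)-f_s(u_s)\big)+O(\Delta).
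\]
Exchanging $u$ and $v$ gives (a), and then the same display gives (b).

For (c), the function $\phi(z)=G_s(z,u_s)-\ip{\dot P^u_s,z-u_s}$ is $\mu_s$-strongly convex, vanishes at $u_s$, and is at least $-\sigma^u_s$. Evaluating it at $(u_s+v_s)/2$ gives $\phi(v_s)\ge\frac{\mu_s}4|u_s-v_s|^2-2\sigma^u_s$. Adding the symmetric inequality gives
\[
\tfrac{\mu_s}2|u_s-v_s|^2\le\ip{\dot P^v_s-\dot P^u_s,v_s-u_s}+2\sigma^u_s+2\sigma^v_s.
\]
Now sum over $s$ and use \eqref{eq:abel}.
\end{proof}

\subsection{Work Function and Reference Path}
Lemma~\ref{lm:compare} is too weak when the comparator is far from the algorithm. To add up payoffs across phases, we use an auxiliary game with a higher price of movement:
\[
\cL'_t(u)=\sum_{s\le t}f_s(u_s)+5M(u^x)-5M(u^y).
\]
For $z=(x,y)\in E$, the \emph{work function} is
\begin{equation}\label{eq:work}
W_t(z)=\min_{u^x}\max_{u^y}\big\{\cL'_t(u)+5|u^x_t-x|-5|u^y_t-y|\big\},
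\end{equation}
where $u_0=o$. It is $8$-Lipschitz, and $W_0(o)=0$. A path $w$ on $[1,t]$ is a \emph{candidate} if it is a saddle point in \eqref{eq:work} for $z=w_t$. The candidates form a compact set, which contains every saddle point of $\cL'_t$.

\begin{lemma}\label{lm:work}
\begin{enumerate}[label=(\alph*)]
\item Candidates are $8$-balanced, and offline equilibria of \eqref{eq:game} are $\sqrt2$-balanced, with zero defects. Every prefix of a candidate is a candidate.
\item For a candidate $w$ restricted to a window $[a,b]$, and any $c\in E$,
\[
\Big|\sum_{s=a}^bf_s(w_s)-W_b(c)+W_{a-1}(c)\Big|\le16\big(|w_a-c|+\len(w)\big).
\]
\item Let $g$ be $2$-balanced on $[1,T]$, let $w$ be a saddle point of $\cL'_T$, and let $[a,b]\subset[1,T]$. Then each of
\[
M(w),\qquad\sum_{s\le T}\mu_s|w_s-g_s|^2,\qquad\Big|\sum_{s=a}^bf_s(g_s)-W_b(o)+W_{a-1}(o)\Big|
\]
is $O(M(g)+\sigma(g))$.
\end{enumerate}
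\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:work}]
(a) Apply the sum rule to the problem of the minimizing player. It gives vectors $p_s$ with $|p_s|\le5$ such that $p_{s+1}-p_s$ is a subgradient at $w^x_s$ of $f_s(\cdot,w^y_s)$ on $X_s$. The maximizing player similarly gives $q_s$ for $-f_s(w^x_s,\cdot)$. The two subgradient inequalities add up to \eqref{eq:bal}, with $|P_s|\le5\sqrt2<8$. For \eqref{eq:game}, replace $5$ by $1$.

Next, consider only deviations that end at $w_t$. They show that $(w_1,\dots,w_{t-1})$ is a saddle point for $W_{t-1}(w_t)$, and that
\begin{equation}\label{eq:step}
W_t(w_t)=W_{t-1}(w_t)+f_t(w_t).
\end{equation}
We have $|x-w^x_t|-|w^x_{t-1}-w^x_t|\le|x-w^x_{t-1}|$, and likewise for $y$. So this prefix is also a saddle point for $W_{t-1}(w_{t-1})$.

(b) Sum \eqref{eq:step} over the window and use the Lipschitz bound.

(c) The inequality $\cL'_T(w^x,g^y)\le\cL'_T(g^x,w^y)$, together with \eqref{eq:bal} and \eqref{eq:abel}, gives
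\[
5M(g)-5M(w)\ge\sum_sG_s(w_s,g_s)\ge-4\big(M(w)+M(g)\big)-\sigma(g).
\]
Hence $M(w)\le9M(g)+\sigma(g)$. The other two bounds follow from Lemma~\ref{lm:compare} and part (b).
\end{proof}

The distance to $z^*_t$ cannot be observed in round $t$. We replace it by the distance to a reference point, which is computed once at the top level. The following lemma is proved in Section~\ref{sec:ref}.

\begin{lemma}\label{lm:ref}
There are points $\zeta_t\in Z_t$, determined by the first $t$ requests, such that $\sum_{t\le T}\mu_t|z^*_t-\zeta_t|^2=O(M(z^*))$ for every $T$ and every offline equilibrium $z^*$ of $\cL_T$.
\end{lemma}

All levels of the recursion use the same \emph{tracking cost} $h_t(z)=\mu_t|z-\zeta_t|^2$. A reader interested only in movement and value may take $\mu_t=0$ and $h_t=0$.

\subsection{Recursive Algorithm for Saddle-Point Chasing}
Fix the parameters
\[
\eta=c_1/d,\qquad\beta=c_2\eta^2,\qquad A=c_3d,\qquad\lambda_k=2-\frac{k}{2d}\quad(0\le k\le d).
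\]
Here $c_1\le1/100$ and $c_2\le1/13$ are sufficiently small absolute constants, and $c_3$ is a sufficiently large one. For a balanced path on $[a,b]$, define its \emph{weight} and its weight from $o$ by
\[
\wt(u)=\len(u)+\sum_{s=a}^bh_s(u_s)+\eta\,\sigma(u),\qquad\wt_o(u)=|u_a-o|+\wt(u).
\]
When $\dim E=k$, the algorithm $\texttt{Chase}_k(E,o)$ competes with
\begin{equation}\label{eq:m}
m_t=\min\{\wt_o(g):g\text{ is $\lambda_k$-balanced on }[1,t]\}.
\end{equation}
This minimum, like those below, is attained by compactness. In each round the algorithm outputs a point $z_t$ and a \emph{charge} $\kappa_t\ge0$, which its caller uses as a loss. For $k=0$ it outputs $z_t=o$ and $\kappa_t=h_t(o)$.

For $k\ge1$ the algorithm works in \emph{phases}. A phase has a first round $a$, a center $c$ and a radius $r$. In round $t$ of the phase we consider three sets of paths on $[a,t]$:
\begin{align*}
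\cU_t&=\{u:u\text{ is $\lambda_k$-balanced},\ |u_a-c|\le r,\ \wt(u)\le\beta r\},\\
\cV_t&=\{v:v\text{ is $8$-balanced},\ \wt(v)\le\eta r\},\\
\cW_t&=\{w\in\cV_t:w\text{ is the restriction of a candidate on $[1,t]$},\ |w_a-c|\le r\}.
\end{align*}
The set $\cU_t$ supplies the comparator for the next level. The set $\cV_t$ supplies a direction that can be eliminated. The set $\cW_t$ ties the payoff of the phase to the work function.

A phase with $r>0$ also has \emph{experts}. Take an $\eta\beta r$-net of the ball of radius $2r$ around $c$ in $E$. Take $\eta$-nets of the unit vectors parallel to $E_X$ and of those parallel to $E_Y$. For every net point $o'$ and net direction $\nu$, put
\[
H=\{z\in E:\ip{\nu,z-o'}=0\}.
\]
This is again a product of affine subspaces. The expert $(o',\nu)$ is an independent copy of $\texttt{Chase}_{k-1}(H,o')$, run from round $a$ on the requests restricted to $H$. The nets can be chosen so that the number $N$ of experts satisfies $\log N=O(d\log2d)$.

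An expert is \emph{alive} in round $t$ if some path $g$ on $[a,t]$ lies in $H$, is $\lambda_{k-1}$-balanced for the requests in $E$, and has $\wt_{o'}(g)\le\frac32\beta r$. In that case its restricted requests so far are nonempty, and its own benchmark \eqref{eq:m} is at most $\wt_{o'}(g)$. An expert that dies stays dead and is no longer simulated.

\begin{algorithm}[t]
\caption{$\texttt{Chase}_k(E,o)$ for $k\ge1$}\label{alg:chase}
\begin{algorithmic}[1]
\State $(a,c,r)\gets(1,o,0)$
\For{$t=1,2,\dots$}
\If{$r=0$ or $\cU_t=\emptyset$ or $\cW_t=\emptyset$}\Comment{grow round}
\State Choose a candidate $w$ on $[1,t]$ minimizing $D=|w_t-c|+h_t(w_t)$
\State $r'\gets\max\{3r/2,D\}$;\quad $z_t\gets w_t$;\quad $\kappa_t\gets Ar'$;\quad $(a,c,r)\gets(t+1,c,r')$
\ElsIf{$|v_a-v'_a|\le r/8$ for all $v,v'\in\cV_t$}\Comment{shrink round}
\State Choose $w\in\cW_t$
\State $z_t\gets w_t$;\quad $\kappa_t\gets Ar$;\quad $(a,c,r)\gets(t+1,w_t,r/2)$
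\Else\Comment{regular round}
\State Choose an alive expert $i_t$ by Algorithm~\ref{alg:select}; let $(z_t,\kappa_t)$ be its output
\State If $t=a$ or $i_t\ne i_{t-1}$, add $Ar$ to $\kappa_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Choice of an expert in a regular round $t$}\label{alg:select}
\begin{algorithmic}[1]
\Statex \textbf{Randomized version:}
\State Let $\Lambda_t(i)$ be the expected total charge of expert $i$ on $[a,t]$, or $\infty$ if $i$ is dead
\State Let $\pi_t(i)\propto\exp(-\Lambda_t(i)/\tau)$, where $\tau=Ar/\eta$
\State Draw $i_t\sim\pi_t$ with fresh randomness, maximally coupled with $i_{t-1}$ if $t>a$
\Statex \textbf{Deterministic version:}
\State Keep $i_{t-1}$ if $t>a$ and it is alive; otherwise choose any alive expert
\end{algorithmic}
\end{algorithm}

The full procedure is given in Algorithms~\ref{alg:chase} and~\ref{alg:select}, with ties broken deterministically. The phases, the alive experts and the distributions $\pi_t$ depend only on the requests seen so far.

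\section{Competitive Bounds for Saddle-Point Chasing}
Our criterion combines movement with analogues of two regrets from \cite{RCBM19}: the absolute deviation of the payoff, and the squared distance to the equilibrium.

\begin{definition}\label{def:comp}
An online algorithm is \emph{$C$-competitive} if, for every request sequence fixed in advance, every $T$, and every offline equilibrium $z^*$ of $\cL_T$,
\[
\E\Big[M(z)+\big|\cL_T(z)-\Val_T\big|+\sum_{t=1}^T\mu_t|z_t-z_t^*|^2\Big]\le C\cdot M(z^*).
\]
\end{definition}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:req}, the algorithm $\texttt{Chase}_d(\R^d,z_0)$ has the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item The randomized version is $O(d^6\log2d)$-competitive.
\item The deterministic version is $2^{O(d^2\log2d)}$-competitive.
\end{enumerate}
\end{theorem}

\begin{remark}
Polynomial growth in $d$ is necessary. The $\Omega(\sqrt d)$ lower bound for convex bodies \cite{FL93} applies to randomized algorithms too, because in that special case one may play the mean position.
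\end{remark}

\begin{remark}
In \cite{RCBM19} the action is chosen before $f_t$ is seen. Suppose that $Z_t$ is a fixed set containing $z_0$, and that each $f_t$ is $L$-Lipschitz and is revealed after the action. Playing $z_{t-1}$ in round $t$ then gives $\E|\sum_tf_t(z_{t-1})-\Val_T|\le(L+1)C\cdot M(z^*)$.
\end{remark}

We outline the proof before giving it. There are $d$ levels, so each level may multiply the cost of the next by only $1+O(1/d)$, although it may add a polynomial overhead. Lemma~\ref{lm:flat} moves a comparator into a hyperplane with almost no increase in its weight or its multipliers. Lemma~\ref{lm:scale} shows that the best comparators of the phases have total weight at most $(1+\eta)m_T$. This relies on the two thresholds: the radius grows once nearby paths have weight $\beta r$, but it shrinks only when all paths up to the much larger weight $\eta r$ are clustered. Lemma~\ref{lm:select} shows that the selection rule nearly matches the best expert. Lemma~\ref{lm:induct} carries out the induction. It controls the payoff on every window, because a caller may join or leave an expert in the middle of its run.

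\subsection{Reduction to a Hyperplane}
\begin{lemma}\label{lm:flat}
Let $t$ be a regular round and let $u\in\cU_t$. There are an expert $(o',\nu)$ and a path $g$ on $[a,t]$ in its hyperplane such that $g$ is $\lambda_{k-1}$-balanced for the requests in $E$ and
\[
\wt_{o'}(g)\le\wt(u)+O(\eta\beta r).
\]
In particular, for small enough $c_1$, this expert is alive.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:flat}]
The shrink test failed, so some $v\in\cV_t$ has $|v_a-u_a|\ge r/16$. By symmetry between the players, assume that
\[
\rho:=|v^x_a-u^x_a|\ge|v_a-u_a|/\sqrt2\ge r/23.
\]
Put $e_s=(v^x_s-u^x_s,0)$, so that $\len(e)\le2\eta r\le46\eta\rho$. Choose a net direction $\nu$, parallel to $E_X$, within $\eta$ of $e_a/\rho$. Then $|e_s-\rho\nu|\le47\eta\rho\le\rho/2$ for all $s$. Choose a net point $o'$ within $\eta\beta r$ of $u_a+2\beta r\nu$, and define
\[
\alpha_s=\ip{\nu,o'-u_s},\qquad\theta_s=\frac{\alpha_s}{\ip{\nu,e_s}},\qquad g_s=u_s+\theta_se_s.
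\]
Since $\len(u)\le\beta r$, we have $0\le\alpha_s\le4\beta r$ and $\len(\alpha)\le\beta r$. Also $\ip{\nu,e_s}\ge\rho/2$. Hence $\theta_s\ge0$ and
\begin{equation}\label{eq:theta}
\max_s\theta_s+\len(\theta)=O(\beta r/\rho)=O(\beta).
\end{equation}
So $g_s$ is a convex combination of $u_s$ and $(v^x_s,u^y_s)$, and it lies in $Z_s\cap H$.

\emph{Length.} Let $\nu_s=e_s/\ip{\nu,e_s}$. The map $e\mapsto e/\ip{\nu,e}$ is $O(1/\rho)$-Lipschitz on the ball of radius $\rho/2$ around $\rho\nu$. Thus $|\nu_s-\nu|=O(\eta)$, and the sequence $(\nu_s)$ has length $O(\eta)$. If $\Pi$ is the orthogonal projection onto $H$, then
\[
g_s=\Pi u_s+\alpha_s(\nu_s-\nu),\qquad|\Pi u_a-o'|\le\eta\beta r.
\]
It follows that $|g_a-o'|+\len(g)\le\len(u)+O(\eta\beta r)$.

\emph{Tracking cost.} The function $h_s$ is a sum of nonnegative convex functions of $x$ and of $y$. So $h_s(g_s)\le h_s(u_s)+\theta_sh_s(v_s)$, and the extra terms sum to $O(\eta\beta r)$.

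\emph{Multipliers and defects.} We have $\sigma(u),\sigma(v)\le r$, so $\Delta=O(\rho)$ in Lemma~\ref{lm:compare}. By part (b) of that lemma, $(v^x,u^y)$ satisfies \eqref{eq:bal} with multipliers $(p^u,q^v)$ and defects $\sigma'_s$ of sum $O(\rho)$. This path shares its $x$-multipliers and its $y$-component with $u$. Concavity of $G_s(z,\cdot)$ therefore gives
\[
G_s(z,g_s)\ge\ip{\dot p^u_s,x-g^x_s}+\ip{(1-\theta_s)\dot q^u_s+\theta_s\dot q^v_s,\,y-g^y_s}-\sigma^u_s-\theta_s\sigma'_s.
\]
Thus $g$ satisfies \eqref{eq:bal} with
\[
p^g_s=p^u_s,\qquad q^g_s=q^u_s+\sum_{i=a}^{s-1}\theta_i(\dot q^v_i-\dot q^u_i).
\]
By \eqref{eq:abel} and \eqref{eq:theta}, $|q^g_s-q^u_s|=O(\beta)\le1/(2d)$, so $g$ is $\lambda_{k-1}$-balanced. Finally, the extra defects contribute $\eta\sum_s\theta_s\sigma'_s=O(\eta\beta r)$ to the weight.
\end{proof}

\subsection{Bounds on the Phases}
Fix a horizon $T$, and index by $j$ the phases begun by then. Let $r_j$ be the radius of phase $j$. Let $R_j$ be the larger of $r_j$ and the radius set at the end of the phase, with $R_j=r_j$ if it is unfinished. Let $m^{(j)}$ be the least weight in $\cU_b$, where $b\le T$ is the last regular round of the phase. Put $m^{(j)}=0$ if there is no such round.

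\begin{lemma}\label{lm:scale}
\begin{enumerate}[label=(\alph*)]
\item $\max_jR_j\le2m_T/(3\beta)$ and $\sum_jR_j\le4m_T/\beta$. Every center set by round $T$ is within $O(m_T/\beta)$ of $o$.
\item $\sum_jm^{(j)}\le(1+\eta)m_T$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:scale}]
Let $g$ attain $m=m_T$, and let $\bar w$ be a saddle point of $\cL'_T$. By Lemma~\ref{lm:work}(c) and the inequality $h_s(\bar w_s)\le2h_s(g_s)+2\mu_s|\bar w_s-g_s|^2$,
\begin{equation}\label{eq:wbar}
\wt_o(\bar w)=O(m/\eta).
\end{equation}
Let $\omega$ be either $g$ or $\bar w$, and let $\omega[j]$ be its weight on the rounds of phase $j$. Consider the potential
\[
\Phi=\big(|\omega_t-c|-r/2\big)_+,
\]
which starts at $0$ with $\omega_0=o$. The moves of $\omega$ raise it by at most $\wt_o(\omega)$ in total. Growing the radius does not raise it. At a shrink there are two cases.
\begin{itemize}
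\item If $\omega[j]\le\eta r$, the restriction of $\omega$ lies in $\cV_t$. So $\omega_t$ is within $r/8+2\eta r\le r/4$ of the new center, and $\Phi$ becomes $0$.
\item Otherwise, $\Phi$ rises by at most $(1+\eta)r+r/4\le2\omega[j]/\eta$.
\end{itemize}
Hence all decreases of $\Phi$, together with its final value, sum to at most $3\wt_o(\omega)/\eta$.

Call phase $j$ \emph{$\omega$-bad} if $\omega[j]>\eta r$ or $|\omega_a-c|>r$. Under the first condition, $r\le\omega[j]/\eta$. If only the second holds, then $\Phi\ge(1/2-\eta)r\ge r/4$ in the last round of the phase, before any update. Either update then lowers $\Phi$ by at least $r/4$. If the phase is unfinished, the final value is at least $r/4$. Therefore
\begin{equation}\label{eq:bad}
\sum_{j\ \omega\text{-bad}}r_j\le13\wt_o(\omega)/\eta.
\end{equation}

Let $\Gamma$ be the total increase of the radius over all grow rounds. First consider a grow round with $r'=D>3r/2$. Prefixes of $\bar w$ are candidates, so $D\le|\bar w_t-c|+h_t(\bar w_t)$. Either $D\le2h_t(\bar w_t)$, or $|\bar w_t-c|\ge r'/2$. In the latter case the potential of $\bar w$ falls by $(r'-r)/2\ge D/6$. By \eqref{eq:wbar}, these rounds contribute $O(m/\eta^2)$ to $\Gamma$.

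Every other grow round contributes $r/2$. If $r>0$, then $\cU_t$ or $\cW_t$ is empty. So the phase is $g$-bad, or is $\bar w$-bad, or has $g[j]>\beta r$. By \eqref{eq:wbar} and \eqref{eq:bad},
\[
\Gamma\le\frac{m}{2\beta}+O\Big(\frac m{\eta^2}\Big)\le\frac{2m}{3\beta},
\]
where the last step holds for small enough $c_2$.

The radius starts at $0$, so it never exceeds $\Gamma$. The $R_j$ sum to at most $3\Gamma$ over phases that grow, $2\Gamma$ over phases that shrink, and $\Gamma$ for an unfinished phase. The center moves only at a shrink, and then by at most $2r$. This proves (a).

For (b), we always have $m^{(j)}\le\beta r_j$. If the phase is not $g$-bad, then also $m^{(j)}\le g[j]$, since the restriction of $g$ to $[a,b]$ either lies in $\cU_b$ or has weight above $\beta r_j$. By \eqref{eq:bad}, $\sum_jm^{(j)}\le m+13\beta m/\eta\le(1+\eta)m$.
\end{proof}

The next lemma is a standard property of exponential weights with lookahead; compare \cite{BB00}.

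\begin{lemma}\label{lm:select}
Suppose that rounds $a,\dots,b$ of a phase are regular. In the randomized version,
\[
\E\sum_{t=a}^b\kappa_t\le Ar+(1+\eta)\Big(\min_i\Lambda_b(i)+\tau\log N\Big).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:select}]
Put $\Lambda_{a-1}=0$ and $\ell_t=\Lambda_t-\Lambda_{t-1}$. Let $F_t=-\tau\log\sum_ie^{-\Lambda_t(i)/\tau}$ and $\delta_t=F_t-F_{t-1}\ge0$. For every expert alive in round $t$,
\[
\pi_{t-1}(i)=\pi_t(i)\,e^{(\ell_t(i)-\delta_t)/\tau}.
\]
Summing over these experts and applying Jensen's inequality gives $\sum_i\pi_t(i)\ell_t(i)\le\delta_t$. The left side is the expected charge of the chosen expert, because $i_t$ is independent of the experts' own randomness.

The identity also gives $\pi_{t-1}\ge(1-\delta_t/\tau)\pi_t$. So a switch has probability at most $\delta_t/\tau$ and expected cost at most $\eta\delta_t$. Finally, $\sum_t\delta_t=F_b+\tau\log N$ and $F_b\le\min_i\Lambda_b(i)$.
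\end{proof}

\subsection{Induction on the Dimension}
\begin{lemma}\label{lm:induct}
There is an absolute constant $K$ such that, with $B_k=Kk/\beta$, the algorithm $\texttt{Chase}_k(E,o)$ satisfies the following for all $1\le s\le t$. Here its position before round $1$ is $o$, and (a) and (b) hold for every outcome of the randomness.
\begin{enumerate}[label=(\alph*)]
\item $z_t\in Z_t$, \ $|z_t-z_{t-1}|+h_t(z_t)\le\kappa_t$, \ and $|z_t-o|\le B_km_t$.
\item $\big|\sum_{i=s}^tf_i(z_i)-W_t(o)+W_{s-1}(o)\big|\le\sum_{i=s}^t\kappa_i+B_km_t$.
\item $\E\sum_{i\le t}\kappa_i\le C_km_t$, where $C_k=O(d^6\log2d)$ in the randomized version and $C_k=2^{O(d^2\log2d)}$ in the deterministic version.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lm:induct}]
For $k=0$ we have $m_t=\sum_{i\le t}h_i(o)$ and $W_t(o)=\sum_{i\le t}f_i(o)$, so the claims hold with $C_0=1$.

Let $k\ge1$. By Lemma~\ref{lm:flat}, every regular round has an alive expert. So the algorithm is well defined and $z_t\in Z_t$. A \emph{block} is a maximal run of regular rounds of one phase with the same expert, or a single grow or shrink round. The first round of each block carries a \emph{surcharge} $AR$, where $R=r'$ in a grow round and $R=r$ otherwise. For a phase begun by round $t$, put $S=\frac32\beta rB_{k-1}$. For an alive expert, $S$ bounds the terms containing $B_{k-1}$ in the induction hypothesis. By Lemma~\ref{lm:scale}(a),
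\begin{equation}\label{eq:S}
S\le\tfrac32Kdr,\qquad S\le B_{k-1}m_t,\qquad R+|c-o|=O(m_t/\beta).
\end{equation}
The implied constants in the proofs of (a) and (b) do not depend on $K$ or $c_3$. We choose $K$ large first, and then $c_3$.

(a) In any round, the point played is within $2R+S$ of the center of its phase. By \eqref{eq:S}, $|z_t-o|\le B_{k-1}m_t+O(m_t/\beta)\le B_km_t$. The position just before a phase starts is within $r$ of its center. So the move into a block has length at most $4R+2S$. In a grow or shrink round we also have $h_t(z_t)\le R$. The surcharge covers these amounts. The expert's charges cover all other moves and tracking costs.

(b) Let $J=[s',t']$ lie inside one block, and let $c,c'$ be the centers just before and just after $J$. We claim that
\begin{equation}\label{eq:piece}
\Big|\sum_{i\in J}f_i(z_i)-W_{t'}(c')+W_{s'-1}(c)\Big|\le(\text{charges of the expert on }J)+S+O(R).
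\end{equation}
In a grow or shrink round there is no expert, and this follows from Lemma~\ref{lm:work}(b) and $|c'-c|\le2R$.

In a regular block, $c'=c$. Let $W'$ be the expert's work function, let $g$ be a path showing that it is alive in round $t'$, and take $w\in\cW_{t'}$. Both $g$ and $w$ start within $O(r)$ of $c$ and of $o'$, and have length and total defect $O(r)$. Consider the five quantities
\[
\sum_Jf_i(z_i),\quad W'_{t'}(o')-W'_{s'-1}(o'),\quad\sum_Jf_i(g_i),\quad\sum_Jf_i(w_i),\quad W_{t'}(c)-W_{s'-1}(c).
\]
By induction, the first two differ by at most the expert's charges on $J$ plus $S$. Each later consecutive pair differs by $O(r)$. This follows, respectively, from Lemma~\ref{lm:work}(c) in $H$, Lemma~\ref{lm:compare}(a) in $E$, and Lemma~\ref{lm:work}(b) in $E$. This proves \eqref{eq:piece}.

Now cut $[s,t]$ along the blocks and sum \eqref{eq:piece}. The work function terms telescope. Every piece except possibly the first contains the first round of its block, whose surcharge covers $S+O(R)$. The first piece costs at most $B_{k-1}m_t+O(m_t/\beta)$ beyond its charges. Replacing the two outer centers by $o$ costs $O(m_t/\beta)$. These last two amounts total at most $B_km_t$.

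(c) Consider a phase $j$ with last regular round $b\le t$. By Lemma~\ref{lm:flat} and the induction hypothesis,
\[
\min_i\Lambda_b(i)\le C_{k-1}\big(m^{(j)}+O(\eta\beta r_j)\big).
\]
By Lemma~\ref{lm:select}, the expected charge of a phase, including its closing round, is at most
\[
(1+\eta)C_{k-1}\big(m^{(j)}+O(\eta\beta r_j)\big)+O\big(AR_j\,\eta^{-1}d\log2d\big).
\]
Summing with Lemma~\ref{lm:scale}, we may take
\[
C_k=(1+O(\eta))\,C_{k-1}+O\Big(\frac{Ad\log2d}{\eta\beta}\Big)=\big(1+O(1/d)\big)C_{k-1}+O(d^5\log2d).
\]
Since $k\le d$, this gives $C_k=O(d^6\log2d)$.

In the deterministic version, each expert is used in at most one block of its phase, and that block is charged at most $\frac32\beta rC_{k-1}+Ar$. Lemma~\ref{lm:scale}(a) then gives $C_k\le2^{O(d\log2d)}(C_{k-1}+A/\beta)$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:work}(a), $z^*$ is $\lambda_d$-balanced with zero defects, since $\lambda_d=3/2>\sqrt2$. By Lemma~\ref{lm:ref}, $m_T\le\wt_{z_0}(z^*)=O(M(z^*))$. Parts (a) and (c) of Lemma~\ref{lm:induct} give
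\[
\E\Big[M(z)+\sum_th_t(z_t)\Big]=O\big(C_dM(z^*)\big).
\]
This bounds the first term of Definition~\ref{def:comp}. It also bounds the third, because $\mu_t|z_t-z^*_t|^2\le2h_t(z_t)+2h_t(z^*_t)$.

For the second term, Lemma~\ref{lm:induct} gives $\E|\sum_tf_t(z_t)-W_T(z_0)|\le(C_d+B_d)m_T$, with $B_d=O(d^3)$. Lemma~\ref{lm:work}(c) gives $|\sum_tf_t(z^*_t)-W_T(z_0)|=O(M(z^*))$. Finally, $\Val_T=\cL_T(z^*)$, and the movement terms in $\cL_T(z)-\cL_T(z^*)$ have absolute value at most $M(z)+M(z^*)$.
\end{proof}

\begin{remark}
If the players pay for movement in arbitrary norms, the movement and value bounds hold with an extra factor $O(\sqrt d)$. By John's theorem, each player has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. Then $z^*$ is $\sqrt2$-balanced for the functions $f_t/\sqrt d$, and the proof applies to these functions with $\mu_t=0$.
\end{remark}

\section{Lower Bounds for the Duality Gap and the Merit Function}
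One might hope for more: that each player's online path is nearly a best response to the other's. This is impossible, even if the only deviation allowed is to the offline equilibrium. A related incompatibility for regret, without movement costs, appears in \cite{CAWX19}.

\begin{definition}
The \emph{duality gap} and the \emph{merit} of a path $z=(x,y)$ are
\[
\Gap_T=\max_{y'}\cL_T(x,y')-\min_{x'}\cL_T(x',y),\qquad\Mer_T=\cL_T(x,y^*)-\cL_T(x^*,y).
\]
\end{definition}

We have $\Gap_T\ge\Mer_T\ge0$. When $d_Y=0$, both equal $|\cL_T(z)-\Val_T|$. So the following obstruction is caused by the coupling.

\begin{theorem}\label{th:lower}
Let $d_X=d_Y=1$ and $C\ge1$. No randomized online algorithm satisfies either of the following guarantees on all sequences of $O(C)$ requests with bi-affine payoffs:
\begin{enumerate}[label=(\alph*)]
\item $\E[\Gap_T]\le C\cdot M(z^*)$.
\item $\E[M(z)+\Mer_T]\le C\cdot M(z^*)$.
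\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $z_0=0$ and $n=\lceil16C\rceil+18$. Put $b_1=0$, $b_t=(12C)^t$ for $2\le t\le n$, and $Q=8b_n$. In rounds $t\le n$, let $Z_t=[0,b_t]\times[0,Q]$ and
\[
f_1=\frac y4,\qquad f_t=\frac y4\Big(1-\frac x{b_t}\Big)\quad(2\le t\le n).
\]
In round $n+1$, let $Z_{n+1}=[0,b_n]\times\{Q\}$ and $f_{n+1}=0$.

First stop the sequence at a round $t$ with $2\le t\le n$. Let $u_s=(b_{\min\{s,t-1\}},0)$. Every path $z$ satisfies
\[
\Gap_t\ge\cL_t(x,u^y)-\cL_t(u^x,y)\ge M(z)-b_{t-1}-\frac{y_1+y_t}4\ge\frac{M(z)}2-b_{t-1}.
\]
So every equilibrium of $\cL_t$ moves at most $2b_{t-1}$. Either guarantee then forces the algorithm's expected movement up to round $t$ to be at most $6Cb_{t-1}$. In particular, $\E x_t\le b_t/2$.

Now take $T=n+1$. Every $y$-path moves at least $Q$. All the $f_t$ are nondecreasing in $y$, and $f_1$ is strictly increasing. So $y^*\equiv Q$ is the unique best response to any $x$. Against it, the minimizing player pays, up to a constant,
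\[
\sum_{t=2}^n\frac{Q}{4b_t}(b_t-x_t)+M(x)\ge2\sum_{t=2}^n(b_t-x_t)+x_n+|x_{n+1}-x_n|\ge b_n.
\]
Equality holds throughout exactly for $x^*_t=b_{\min\{t,n\}}$. So the equilibrium is unique, and $M(z^*)=Q+b_n\le2Q$. Since $\Mer_T=\sum_tG_t(z_t,z^*_t)+M(z)-M(z^*)$,
\[
\E[\Mer_T]\ge\sum_{t=2}^n\frac Q4\Big(1-\frac{\E x_t}{b_t}\Big)-2Q\ge\frac{(n-1)Q}8-2Q>2CQ.
\]
This contradicts both guarantees.
\end{proof}

\section{Discussion}
We have shown that the movement and the value of an offline equilibrium can be matched online, up to a polynomial factor in the dimension, in every convex-concave game with movement costs. Mutual best response cannot be matched up to any factor.

Three questions remain open. The first is the optimal exponent of $d$, which lies between $1/2$ and $6$. The second is whether a deterministic algorithm can have a polynomial ratio. Playing the mean position preserves our movement and tracking bounds, but the argument gives no control of its payoff. The third is computational. Our algorithm simulates exponentially many experts and assumes exact solutions of nonconvex feasibility problems, and we make no claim about its running time.

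\section{Proof of Lemma~\ref{lm:ref}}\label{sec:ref}
The idea, in the spirit of Lepski's method \cite{Lep90}, is to follow the candidate that has moved least on the relevant time scale. For a path $u$ with $u_0=z_0$, define $\varepsilon_0(u)=0$ and
\[
\varepsilon'_t=\varepsilon_{t-1}+|u_t-u_{t-1}|,\qquad\varepsilon_t=\frac{\varepsilon'_t}{1+\mu_t\varepsilon'_t}.
\]
Since $\mu_t\varepsilon_t^2\le\mu_t\varepsilon_t\varepsilon'_t=\varepsilon'_t-\varepsilon_t$, we have
\begin{equation}\label{eq:eps}
\sum_t\mu_t\varepsilon_t(u)^2\le M(u).
\end{equation}

We claim that if two candidates $u,v$ on $[1,t]$ have $\varepsilon_t(u),\varepsilon_t(v)\le\varepsilon$, where $\varepsilon>0$, then $|u_t-v_t|=O(\varepsilon)$. Let $s\ge1$ be the largest index with $\sum_{i=s}^t\mu_i\ge1/(2\varepsilon)$, and let $s=0$ if there is none. With the convention $1/0=\infty$, both paths satisfy $1/\varepsilon_{i-1}\ge1/\varepsilon'_i=1/\varepsilon_i-\mu_i$. Backward induction gives $\varepsilon_i\le\varepsilon'_i\le2\varepsilon$ for $s<i\le t$. So the length of either path on $[s,t]$ is
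\[
\varepsilon_t-\varepsilon_s+\sum_{i=s+1}^t\mu_i\varepsilon_i\varepsilon'_i\le3\varepsilon.
\]
Let $\delta=|u_t-v_t|$. If $s=0$, the paths have a common start, and $\delta\le6\varepsilon$. Otherwise, Lemma~\ref{lm:compare}(c) on $[s,t]$ gives $(\delta-6\varepsilon)_+^2/(2\varepsilon)=O(\delta+\varepsilon)$. Hence $\delta=O(\varepsilon)$, which proves the claim.

Let $\zeta_t$ be the last point of a candidate on $[1,t]$ that minimizes $\varepsilon_t$. Fix $T$ and a saddle point $w$ of $\cL'_T$. Its prefixes are candidates, so the claim gives $|\zeta_t-w_t|=O(\varepsilon_t(w))$. By \eqref{eq:eps}, $\sum_t\mu_t|\zeta_t-w_t|^2=O(M(w))$. By Lemma~\ref{lm:work}(c) with $g=z^*$, both $M(w)$ and $\sum_t\mu_t|w_t-z^*_t|^2$ are $O(M(z^*))$. The lemma follows. \qed

\end{document}
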